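\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{A Short Proof of the Constant-Factor Approximation for\\ Wireless Capacity Maximization with Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Given $n$ wireless links in a metric space and $k$ channels, how many links can be served under SINR constraints if transmission powers are unrestricted? Kesselheim (SODA 2011) showed that a greedy algorithm comes within a constant factor of the optimum in fading metrics. He later removed the assumption on the metric by a longer analysis.

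We give a short, self-contained proof of this theorem. It holds in every metric space and for every $k$, with a factor depending only on the path-loss exponent $\alpha>0$ and the common SINR threshold $\beta>0$. For the approximation factor, we match each selected link to one link of the optimum and apply the Cauchy--Schwarz inequality once. For feasibility, we multiply two triangular matrices. The proof needs no packing argument, no signal strengthening and no sparsification of the optimum.
\end{abstract}

\section{Introduction}
Transmissions that share a radio channel disturb each other, and a network has two ways to deal with this. It can choose which links are active, and it can choose their powers. In the physical interference model, a link succeeds if its signal-to-interference-plus-noise ratio (SINR) reaches a given threshold. Capacity maximization asks us to make both choices so that as many links as possible succeed.

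The central result on this problem is Kesselheim's constant-factor approximation \cite{Kesselheim2011}. His algorithm scans the links from short to long, keeps a link unless those already kept crowd its endpoints, and computes powers at the end. The analysis has to overcome two obstacles. The optimum uses powers about which nothing is known, and the powers of the selected links depend on each other recursively. In this paper, we show that each obstacle can be handled in a few lines.

\subsection{Formal Description of the Problem}
The input is a request set $\R=\{1,\dots,n\}$ of links. Link $i$ has a sender $s_i$ and a receiver $r_i\neq s_i$ in a metric space $(V,d)$. We write $d_{ij}=d(r_i,s_j)$ and number the links by length, so that $0<d_{11}\le\dots\le d_{nn}$. Different links may share endpoints, and a positive number divided by zero is read as $\infty$.

Fix a path-loss exponent $\alpha>0$, a threshold $\beta>0$ and an ambient noise $N\ge0$. A set $\cL\subseteq\R$ is \emph{admissible} if there are powers $p_j>0$ such that each $j\in\cL$ satisfies the SINR constraint
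\[
\frac{p_j}{d_{jj}^\alpha}\ \ge\ \beta\Bigg(\sum_{m\in\cL\setminus\{j\}}\frac{p_m}{d_{jm}^\alpha}+N\Bigg).
\]
Subsets of admissible sets are admissible. With $A_{jm}=(d_{jj}/d_{jm})^\alpha$ for $j\ne m$ and $A_{jj}=0$, the constraint takes its usual matrix form
\begin{equation}\label{eq:sinr}
p_j-\beta\sum_{m\in\cL}A_{jm}\,p_m\ \ge\ \beta N d_{jj}^\alpha .
\end{equation}
The \emph{$k$ channel capacity maximization problem} asks for $k$ disjoint admissible sets of largest total size, together with their powers. There is no upper limit on the powers, and we may assume $k\le n$.

\subsection{Our Results}
We prove that Kesselheim's greedy selection, with a suitable acceptance threshold, approximates this problem within a factor depending only on $\alpha$ and $\beta$ (Theorem~\ref{thm:main}). The main theorem of \cite{Kesselheim2011} is the special case of fading metrics, in which $\alpha$ exceeds the doubling dimension. A constant factor in general metrics is also known \cite{Kesselheim2012}. Our contribution is the proof, which differs from the earlier ones in two places.

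First, the earlier proofs bound the total weight that any single link can place on the optimum, or on a large subset of it. Most of their work goes into this bound, and we do not need it. We let each selected link name one link of the optimum as its \emph{guard}. Every other rejected link of the optimum then causes a constant amount of relative interference at the guards, under the optimum's own powers. A guard tolerates at most $1/\beta$, so there are few such links.

Second, we compute the powers in two sweeps instead of one. The SINR constraints, noise included, then follow by expanding a product of two triangular matrices. This replaces the rearrangement of double sums, the self-referential interference bound and the final rescaling in \cite{Kesselheim2011}.

\subsection{Related Work}
Capacity maximization with power control is NP-hard \cite{Andrews2009}. Powers that depend only on the length of a link can lose a factor of $\Omega(n)$ \cite{Fanghaenel2009}, so a constant factor requires powers adapted to the selected set.

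Kesselheim's original analysis \cite{Kesselheim2011} splits the optimum by signal strengthening \cite{HW2009}, shows that the endpoints in each part are well separated, and sums a packing bound over annuli. In general metrics, a separate argument there gives $O(\log n)$. His second analysis \cite{Kesselheim2012} achieves a constant in all metrics. It combines signal strengthening, an averaged interference bound, a lemma on reversing links, Markov's inequality, and an extension of the resulting bound to links outside the optimum. With a further step it also covers individual thresholds of at least $1$, which we do not treat. Wan et al.\ \cite{Wan2011} extended the original result to bounded powers. Halld\'orsson and Tonoyan \cite{HT2015} showed that, in fading metrics, the greedy condition is also necessary for admissibility up to constant factors.

Several of our ingredients are borrowed. The selection rule is from \cite{Kesselheim2011}, and Observation~\ref{obs:product} is a matrix version of the key observation in its feasibility proof. Guards were used by Goussevskaia et al.\ \cite{GHWW2009} for uniform powers in the plane. The argument closest to our Section~\ref{sec:admissible} is the Red--Blue Lemma of Halld\'orsson and Mitra \cite{HM2011}. It uses two guards per link and a signal-strengthened optimum, and it requires both solutions to use the same length-monotone, sublinear powers. The fact that powers cancel when the interferences of two links on each other are multiplied is standard \cite{Halldorsson2009,Kesselheim2011}. In those papers it serves to separate pairs of links. We instead sum the square roots of these products over the guards, which is what makes guards work against arbitrary powers. Finally, our two sweeps are the symmetric Gauss--Seidel step of numerical linear algebra \cite{Saad2003}. No result from these sources is assumed below.

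\section{Admissible Sets in Arbitrary Metrics}\label{sec:admissible}
We begin with the one property of admissible sets that the analysis needs. As in \cite{Kesselheim2011}, the influence of a link on a longer one is measured by a weight
\[
w(i,j)=\min\left\{1,\ \Big(\frac{d_{ii}}{d_{ij}}\Big)^\alpha+\Big(\frac{d_{ii}}{d_{ji}}\Big)^\alpha\right\}\quad\text{for } i<j,
\qquad w(i,j)=0\quad\text{for } i\ge j .
\]
Let $c=2\cdot4^\alpha$. The following theorem says that a small set cannot place much weight on every member of a large admissible set.

\begin{theorem}\label{thm:guards}
Let $\tau>0$, let $\cL\subseteq\R$ be arbitrary, and let $\M\subseteq\R$ be admissible. If $\sum_{i\in\cL}w(i,m)>\tau$ for all $m\in\M$, then
\[
|\M|\le K\,|\cL|,\qquad\text{where } K=1+\Big(\frac{c}{\beta\tau}\Big)^2 .
\]
\end{theorem}

The geometry enters through the fact that two links close to the same shorter link are close to each other.

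\begin{proposition}\label{prop:pair}
Let $j\neq m$ be links of an admissible set and let $i\in\R$. If $w(i,j)\ge w(i,m)$, then $w(i,m)\le c\sqrt{A_{jm}A_{mj}}$.
\end{proposition}

\begin{proof}
We may assume $w(i,m)>0$, so that $i<j$ and $i<m$. Write $w(i,m)=2/x^\alpha$, where $x\ge1$. In each of $w(i,j)$ and $w(i,m)$, one of the two summands is at least $1/x^\alpha$. Thus each of $j$ and $m$ has an endpoint within distance $x\,d_{ii}$ of an endpoint of $i$. The distance $\delta$ between these endpoints of $j$ and $m$ is at most $(2x+1)d_{ii}\le 3x\,d_{ii}$.

If both are senders or both are receivers, the triangle inequality gives $d_{jm}d_{mj}\le(\delta+d_{jj})(\delta+d_{mm})$. Otherwise it gives the smaller bound $\delta(\delta+d_{jj}+d_{mm})$. Since $d_{ii}\le d_{jj}$ and $d_{ii}\le d_{mm}$, we get $d_{jm}d_{mj}\le(4x)^2d_{jj}d_{mm}$. Hence $\sqrt{A_{jm}A_{mj}}\ge(4x)^{-\alpha}=w(i,m)/c$.
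\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guards}]
We may assume $|\M|>|\cL|$. In any order, let each $i\in\cL$ choose as its guard a link $j\in\M$ that maximizes $w(i,j)$ among the links not yet chosen. The set $\G$ of guards has size $|\cL|$.

Let $p$ be powers under which $\M$ satisfies \eqref{eq:sinr}. For $j,m\in\M$, let $a_{jm}=A_{jm}p_m/p_j$ be the relative interference of $m$ on $j$. Then
\[
\sum_{m\in\M}a_{jm}\le\frac1\beta
\qquad\text{and}\qquad
a_{jm}a_{mj}=A_{jm}A_{mj}.
\]
A link $m\in\M\setminus\G$ was available at every choice. So Proposition~\ref{prop:pair} applies to each $i\in\cL$, its guard $j$, and $m$. As the guards are distinct,
\[
\tau<\sum_{i\in\cL}w(i,m)\le c\sum_{j\in\G}\sqrt{a_{mj}\,a_{jm}} .
\]
By the Cauchy--Schwarz inequality and the SINR constraint of $m$,
\[
\tau^2\le c^2\Big(\sum_{j\in\G}a_{mj}\Big)\Big(\sum_{j\in\G}a_{jm}\Big)\le\frac{c^2}{\beta}\sum_{j\in\G}a_{jm}.
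\]
Summing over $m\in\M\setminus\G$ and using the SINR constraints of the guards, we obtain $\tau^2\,|\M\setminus\G|\le(c/\beta)^2\,|\G|$. Since $|\G|=|\cL|$, the theorem follows.
\end{proof}

\section{Selecting Links and Assigning Powers}
From now on, let
\[
\gamma=2\beta+1\qquad\text{and}\qquad\tau=\frac{1}{2\cdot3^\alpha\gamma^2}<1 .
\]
The algorithm starts with empty sets $\cL_1,\dots,\cL_k$. For $j=1,\dots,n$, it adds link $j$ to any one set $\cL_t$ with
\begin{equation}\label{eq:greedy}
\sum_{i\in\cL_t}w(i,j)\le\tau ,
\end{equation}
and it rejects $j$ if no set qualifies. Links added later do not change this sum. Apart from the value of $\tau$, this is the rule of \cite{Kesselheim2011}.\footnote{The July 2010 version of \cite{Kesselheim2011} states a value of order $1/\beta$ for large $\beta$, but $\tau\le\beta^{-2}$ is necessary. On a line, take $s_2=0$, $r_1=\beta^{2/\alpha}$, $s_1=r_1+1$ and let $r_2\to\infty$. Then $A_{12}A_{21}>\beta^{-2}$, so the pair is not admissible, while $w(1,2)\to\min\{1,\beta^{-2}\}$.}

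Each set $\cL_t$ then receives its powers in two sweeps. With $\eta_j=1+2\beta Nd_{jj}^\alpha$, we compute for $j\in\cL_t$
\begin{equation}\label{eq:sweeps}
q_j=\eta_j+\gamma\sum_{i\in\cL_t,\ i<j}A_{ji}\,q_i
\qquad\text{and then}\qquad
p_j=q_j+\gamma\sum_{m\in\cL_t,\ m>j}A_{jm}\,p_m .
\end{equation}
The first sweep runs in increasing order of $j$ and the second in decreasing order. All weights within $\cL_t$ are below $1$, so none of the distances involved is zero and the powers are finite and positive. Given the values $d_{ij}^\alpha$, the whole algorithm takes $O(n^2)$ arithmetic operations.

\subsection{Feasibility of the Solution}
\begin{theorem}\label{thm:feasible}
If all $j\in\cL_t$ satisfy \eqref{eq:greedy}, then the powers \eqref{eq:sweeps} satisfy the SINR constraints of $\cL_t$.
\end{theorem}

Restrict $A$ to the rows and columns in $\cL_t$ and write $A=S+U$, where $S$ is strictly lower and $U$ is strictly upper triangular. Inequalities between matrices or vectors are meant entrywise. The product $SU$ describes interference that passes from one link to another by way of a link shorter than both. The greedy condition keeps it small.

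\begin{observation}\label{obs:product}
Under the hypothesis of Theorem~\ref{thm:feasible}, we have $\gamma^2SU\le I+A$.
\end{observation}

\begin{proof}
Let $i,j,m\in\cL_t$ with $i<j$ and $i<m$, where $j=m$ is allowed. As $w(i,j)$ and $w(i,m)$ are below $1$, we have $(d_{ii}/d_{ji})^\alpha\le w(i,j)<1$ and $(d_{ii}/d_{im})^\alpha\le w(i,m)$. In particular,
$d_{jm}\le d_{ji}+d_{ii}+d_{im}\le3\max\{d_{ji},d_{im}\}$. Therefore
\[
A_{ji}A_{im}=\Big(\frac{d_{jj}\,d_{ii}}{d_{ji}\,d_{im}}\Big)^\alpha
\le\Big(\frac{3d_{jj}}{d_{jm}}\Big)^\alpha\Big(\frac{d_{ii}}{\min\{d_{ji},d_{im}\}}\Big)^\alpha
\le3^\alpha(I+A)_{jm}\,\big(w(i,j)+w(i,m)\big).
\]
Summing over $i$ and applying \eqref{eq:greedy} to $j$ and to $m$ gives $(SU)_{jm}\le2\cdot3^\alpha\tau\,(I+A)_{jm}=\gamma^{-2}(I+A)_{jm}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
The sweeps say that $(I-\gamma S)q=\eta$ and $(I-\gamma U)p=q$. Since $p$ is positive, Observation~\ref{obs:product} yields
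\[
\eta=(I-\gamma S)(I-\gamma U)p=p-\gamma Ap+\gamma^2SUp\ \le\ 2p-(\gamma-1)Ap=2\,(p-\beta Ap).
\]
As $\eta_j\ge2\beta Nd_{jj}^\alpha$, this gives \eqref{eq:sinr}.
\end{proof}

\section{Deriving the Approximation Factor}
It remains to compare the greedy solution with the optimum, one channel at a time.

\begin{theorem}\label{thm:main}
In every metric space, and for all $\alpha,\beta>0$, $N\ge0$ and $k\ge1$, the algorithm computes a feasible solution to the $k$ channel capacity maximization problem with unrestricted powers. Its approximation factor is at most
\[
K+1=2+\frac{16\cdot144^\alpha\,(2\beta+1)^4}{\beta^2}.
\]
\end{theorem}

\begin{proof}
Feasibility is Theorem~\ref{thm:feasible}. Let $\ALG=\cL_1\cup\dots\cup\cL_k$, and let $\M_1,\dots,\M_k$ be an optimal solution. Every link of the admissible set $\M_t\setminus\ALG$ was rejected, so it violates \eqref{eq:greedy} for $\cL_t$. By Theorem~\ref{thm:guards}, $|\M_t\setminus\ALG|\le K|\cL_t|$. Hence
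\[
\sum_{t=1}^k|\M_t|\le|\ALG|+\sum_{t=1}^k|\M_t\setminus\ALG|\le(K+1)\,|\ALG| .\qedhere
\]
\end{proof}

\section{Scheduling Single-Hop Requests}
The known logarithmic approximation for scheduling follows in the usual way. Let $T$ be the least number of admissible sets into which $\R$ can be partitioned. We run the algorithm with $k=n$ and put each link into the first set that qualifies, so that no link is rejected.

\begin{corollary}
In every metric space, the resulting schedule has at most $(KT+1)\ln n+1$ slots.
\end{corollary}

\begin{proof}
Let $n_t$ be the number of links outside $\cL_1\cup\dots\cup\cL_t$. These links violate \eqref{eq:greedy} for $\cL_t$, and they split into $T$ admissible sets. Theorem~\ref{thm:guards} gives $n_t\le KT|\cL_t|=KT(n_{t-1}-n_t)$. Thus $n_t\le n\,(1-1/(KT+1))^t$, which is less than $1$ for $t>(KT+1)\ln n$.
\end{proof}

\section{Conclusions and Open Problems}
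The constant-factor approximation uses the metric only through two estimates on triples of links, Proposition~\ref{prop:pair} and Observation~\ref{obs:product}. The pointwise weight bound for fading metrics in \cite{Kesselheim2011} is not needed for it. That bound also supports the multi-hop results of \cite{Kesselheim2011}, and we have reproved neither the bound nor those results.

We have not optimized the constant, and the Cauchy--Schwarz step makes it quadratic in $1/\tau$. It would be interesting to know the best dependence on $\alpha$ and $\beta$, and whether an equally short argument handles individual thresholds or bounded powers.

\end{document}
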